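\documentclass[onecolumn]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage[a4paper, rmargin = 2.5cm, lmargin = 2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Randomized Path-following for Keplerian Ellipses:\\ Nearly Quadratic Fuel for Non-secular Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines, up to a logarithmic factor, the least worst-case fuel rate that keeps a spacecraft within a small tolerance $\delta$ of a Keplerian ellipse. The disturbance is a smooth gradient field of small size $D$, whose secular part has size $S$. It may depend on time arbitrarily, but it does not react to the spacecraft. Every deterministic law, and every law that tracks a prescribed ephemeris, needs a rate of order $D$, even when $S=0$. We prove that for randomized path-following the optimal rate is $\min\{D,\,S+D^2/\delta^2\}$, up to the logarithmic factor. The law that attains it uses the exact state and the past of the disturbance field, and needs no forecast. For an orbit about an accelerated point, the spacecraft's own motion reveals that past. For a general field sensed only along the spacecraft's trajectory, a simpler law achieves a rate of order $S+D^{4/3}\delta^{-2/3}$. Both laws respect the tolerance for every outcome of their random choices.
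\end{abstract}

\section{Introduction}

A guidance law may require a vehicle to be at a given point at each instant, or only to remain near a given curve. The first task is reference tracking and the second is path-following. Aguiar et al.~\cite{aguiar2005,aguiar2008} showed that the difference can be fundamental. For non-minimum phase systems, free timing removes a lower bound on the error that holds for all tracking controllers.

Negri and Prado~\cite{negri2020} brought this point of view to orbit-keeping. Their sliding mode law regulates the angular momentum and eccentricity vectors and leaves the position along the orbit free. They applied it to orbits about an accelerated point and about small bodies~\cite{negri2020,negri2022}. The law rejects a bounded disturbance by cancelling it, so its worst-case fuel rate is proportional to the disturbance bound $D$. To save fuel, they propose letting the orbit vary within limits, so that only secular effects are corrected.

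This paper asks how much can be saved in that way, and whether free timing is what makes the saving possible. The difficulty is resonance. A disturbance of zero mean can act in step with the orbit, and a drifting frequency can carry the orbit along with it~\cite{fajans2001}. A robust law cannot assume that this will not happen. Recent feedback designs address convergence under constraints~\cite{kolmanovsky2026} or absorb a modelled perturbation into non-osculating elements~\cite{gurfil2026}, and error bounds are known for disturbances of limited average energy~\cite{grotli2010}. We know of no earlier bound below order $D$ on the worst-case fuel rate.

The closest result is the Hamiltonian control theory of Vittot and of Ciraolo et al.~\cite{vittot2003,ciraolo2003}, in which a control term of second order restores integrability. That term is computed from a fully known perturbation and is singular at its resonances. Without control, long stability times are known for slow aperiodic forcing~\cite{bounemoura2013,fortunati2013}, and the stability of twisting under non-autonomous perturbations has been studied for planar flows~\cite{drivas2023}.

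We consider small, smooth gradient disturbances with arbitrary time dependence, fixed before the controller makes its random choices. This is the oblivious adversary of online algorithms~\cite{bendavid1994}. The state is measured exactly. Let $\delta$ be a small tolerance on the orbital constants and $S\le D$ the size of the secular part of the disturbance, in units of the desired orbit. We prove the following.
\begin{itemize}
\item Deterministic laws and tracking laws need a worst-case fuel rate of order $D$, even when $S=0$ (Theorem~\ref{th:linear}).
\item A randomized path-following law that senses the disturbance only along its own trajectory achieves the order $S+D^{4/3}\delta^{-2/3}$ (Theorem~\ref{th:blind}).
\item If the past of the field is known, the optimal worst-case rate is
\begin{equation}\label{eq:law}
\min\{D,\ S+D^2/\delta^2\},
\end{equation}
up to constants and a factor $\log^{9/2}(2+\delta^2/D)$ (Theorems~\ref{th:main} and~\ref{th:lower}). For an orbit about an accelerated point, this knowledge is automatic.
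\end{itemize}
Thus cancellation is optimal in order for tolerances below $\sqrt D$. Well above that threshold, path-following removes a limitation of tracking, provided that it is randomized.

The main idea is a timing law. We add a small term to the phase equation of a virtual particle, leaving its other five equations unchanged, so that a Gibbs density concentrated at the desired orbit is almost invariant. Adding a term to preserve a Gibbs density is familiar from thermostats in molecular dynamics~\cite{hoover1985}. Here the term changes only the timing, and we prove that a real spacecraft can imitate it at almost second-order cost. The estimate averages over the unknown orbital frequency, in the spirit of velocity averaging in kinetic theory~\cite{golse1988}. It uses the Carleson--Hunt theorem and a dyadic decomposition of Rademacher--Menshov type (see~\cite{christ2001} for related bounds on iterated integrals). Two examples, an accelerated point and a body with a wandering spin rate, illustrate the hypotheses.

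\section{Problem Statement}

Fix a desired ellipse with eccentricity in $[0,1)$. Choose units in which its semi-major axis and the gravitational parameter equal one, so that its period is $2\pi$. The spacecraft obeys
\begin{equation}\label{eq:system}
\dot{\vec r}=\vec v,\qquad \dot{\vec v}=\vec f(\vec r)+\vec d(\vec r,t)+\vec u,\qquad \vec f(\vec r)=-\vec r/r^3 .
\end{equation}
The disturbance $\vec d=\nabla W(\vec r,t)$ is defined on a fixed neighborhood of the ellipse and is measurable in $t$. We write $\|\vec d(\cdot,t)\|$ for the largest supremum norm of $\vec d$ and its spatial derivatives up to order nine. The \emph{fuel rate} of a locally integrable thrust $\vec u$ is
\begin{equation}
\cF=\limsup_{t\to\infty}\frac1t\int_0^t|\vec u|\,dt' .
\end{equation}

For a given initial state, a \emph{law} assigns a thrust history, measurably, to a random seed and a disturbance. The thrust on $[0,t]$ may depend only on the seed and on the field $\vec d$ during $[0,t]$. The disturbance does not depend on the seed. A law is \emph{deterministic} if it ignores the seed. It is \emph{blind} if the only values of the field that it uses are those met by the spacecraft, $\vec d(\vec r(t),t)=\dot{\vec v}-\vec f-\vec u$. For instance, the cancellation $\vec u=-\vec d$ is blind and deterministic, and has $\cF\le\sup|\vec d|$. It is the equivalent control of a sliding mode~\cite{negri2020,utkin2017}.

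\subsection{Two-body Variables and the Secular Part}

Near the desired orbit we use Poincar\'e's canonical variables~\cite{arnold2007}, referred to its plane. They consist of the mean longitude $\ell$ and five functions of the angular momentum $\vec h$ and the eccentricity vector $\vec e$, and they are regular for circular orbits. One of the five is $\sqrt a$, where $a$ is the semi-major axis. We replace it by the mean motion $n=a^{-3/2}$, multiply one of the others by $|d\sqrt a/dn|$, and translate. This gives coordinates $(z,\ell)$, with $z\in\mathbb R^5$, such that the desired orbit is $z=0$, $z_1=n-1$, and $d^3r\,d^3v=dz\,d\ell$. Equations~\ref{eq:system} become
\begin{equation}\label{eq:elements}
\dot z=Z(z,\ell,t)+O(|\vec u|),\qquad \dot\ell=1+z_1+P(z,\ell,t)+O(|\vec u|),
\end{equation}
where $Z$ and $P$ are linear in $\vec d$ with smooth coefficients.

Let $\langle\cdot\rangle$ be the mean over $\ell$ at fixed $z$ and $t$. The field $(Z,P)$ is divergence-free, because $\vec d$ does not depend on $\vec v$. Also $\langle Z_1\rangle=0$, because $z_1$ is a function of the energy $E=v^2/2-1/r$ and $\vec v\cdot\vec d=n\,\partial_\ell W$.

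The tolerance is described by a smooth function $V(z)$ with $V(0)=0$, $\nabla V(0)=0$ and positive definite Hessian. We restrict $z$ to a small closed ball about $0$ on which $V$ is uniformly convex, and call $\{V\le\delta^2\}$ the \emph{tube}. It puts no condition on $\ell$. The orbit-averaged rate at which the disturbance changes $V$ is
\begin{equation}
\sigma(z,t)=\nabla V(z)\cdot\langle Z\rangle(z,t).
\end{equation}
Fix $\kappa$ such that $|\nabla\sigma|\le\kappa\|\vec d\|$ for every field. For $0\le S\le D$, let $\cD(D,S)$ be the class of disturbances with
\begin{equation}\label{eq:class}
\|\vec d(\cdot,t)\|\le D,\qquad \left|\int_{t_1}^{t_2}\nabla\sigma(z,t')\,dt'\right|\le\kappa\big(D+S(t_2-t_1)\big),
\end{equation}
for all $t$, all $t_1<t_2$ and all $z$ in the tube. Thus $S$ bounds what remains after averaging over both the orbit and time, which we call the \emph{secular part}. For $S=D$ the second condition is automatic. Even for $S=0$ it does not exclude resonance with the orbital motion.

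Let $\cU(D,S)$ be the class of spatially uniform disturbances $\vec d(t)$ with $|\vec d|\le D$ and $|\int_{t_1}^{t_2}\vec d\,dt|\le D+S(t_2-t_1)$. By linearity, $\cU(D,S)\subset\cD(D,S)$.

The initial state satisfies $V\le\delta^2/2$. A law is \emph{admissible} for a class if the state stays in the tube for all time, every seed and every disturbance in the class. The problem is to minimize the worst-case fuel rate over admissible laws.

\section{Main Results}

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on the desired orbit, its fixed neighborhoods and $V$. The same holds for the small constants $\delta_0$ and $\epsilon_0$ below.

\begin{assumption}\label{as:small}
The tolerance and the disturbance satisfy $0<\delta\le\delta_0$ and $0<D\le\epsilon_0\delta_0^2$.
\end{assumption}

This assumption is in force in all statements. We begin with the limitation that is to be removed. Let $\vec r_d(\ell)$ and $\vec v_d(\ell)=d\vec r_d/d\ell$ be the position and velocity on the desired orbit. Choose $b>0$ with $b|\vec v_d|\le1$ and $4b|\vec r_d|\le1$. Divide time into slots made of whole periods, and on each slot let
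\begin{equation}\label{eq:attack}
\vec d(t)=\zeta\,bD\,\vec v_d(t+\alpha),
\end{equation}
where the sign $\zeta$ and the phase $\alpha$ may change between slots. The integral over a full slot vanishes, so $\vec d\in\cU(D,0)$.

\begin{theorem}\label{th:linear}
(i) For every deterministic law admissible for $\cU(D,0)$, some $\vec d\in\cU(D,0)$ forces $\cF\ge cD$.

(ii) For every prescribed phase $\alpha$, some $\vec d\in\cU(D,0)$ forces $\cF\ge cD$ on every thrust history that keeps the state in the tube with $|\vec v(t)-\vec v_d(t+\alpha)|\le\frac12|\vec v_d(t+\alpha)|$.
\end{theorem}

\begin{proof}
In the tube $E$ and $\vec v$ are bounded, and $\dot E=\vec v\cdot(\vec d+\vec u)$. For (ii), use Eq.~\ref{eq:attack} with $\zeta=1$ and the prescribed $\alpha$. Then $\dot E\ge cD-C|\vec u|$, and integration gives the claim.

For (i), use the slots $[2\pi k,2\pi(k+1)]$ with $\zeta=1$ and $\alpha=\ell(2\pi k)$. Since the law is causal and deterministic, this defines a function of time by induction on $k$. Let $\Delta_k$ be the fuel spent in slot $k$. Gronwall's inequality gives $|\vec v-\vec v_d(t+\alpha)|\le C(\delta+D+\Delta_k)$ there. The energy therefore gains at least $cD-C\Delta_k$ in the slot. Summing over $k$ gives the claim.
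\end{proof}

We now construct laws that do better when
\[
\epsilon=D/\delta^2\le\epsilon_0 .
\]
They restart from time to time at a random state, which is reached as follows.

\begin{proposition}\label{pr:transfer}
Let $\epsilon\le\epsilon_0$ and $\|\vec d\|\le D$. A blind control with $|\vec u|\le CD$ joins any two states with $V\le\frac34\delta^2$ in time $t_T=\delta/D$, without leaving the tube. The fuel spent is at most $C\delta$.
\end{proposition}

\begin{proof}
Let $\chi$ increase smoothly from $0$ to $1$ on $[0,1]$ and be constant near both ends. Let $e_1$ be the first coordinate vector of $\mathbb R^5$. For end points $z^0$ and $z^1$, put
\[
z(t)=z^0+\chi(t/t_T)(z^1-z^0)+\frac{\alpha}{t_T}\chi'(t/t_T)\,e_1,\qquad \dot\ell=1+z_1,
\]
where $\alpha\in[-\pi,\pi]$ is chosen to give the required final longitude. The last term of $z(t)$ is $O(\epsilon\delta)$, and $|\dot z|+|\ddot z|\le CD$. The curve $\vec r^{\,\circ}(t)=\vec r(z(t),\ell(t))$ satisfies $\dot{\vec r}^{\,\circ}=\vec v(z,\ell)+\partial_z\vec r\,\dot z$, and hence $\ddot{\vec r}^{\,\circ}=\vec f(\vec r^{\,\circ})+O(D)$. It has the required end states. Its orbital constants stay within $O(\epsilon\delta)$ of the segment from $z^0$ to $z^1$, and so in the tube by convexity. The thrust $\vec u=\ddot{\vec r}^{\,\circ}-\vec f(\vec r^{\,\circ})-\vec d$ flies this curve.
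\end{proof}

To study the motion between transfers, we use the scaled variables
\[
x=z/\delta,\qquad \theta=\ell-t,\qquad s=\delta t,\qquad \cV(x)=V(\delta x)/\delta^2,\qquad \varsigma=S/\delta^2\le\epsilon .
\]
A prime now denotes $d/ds$. With $X=Z/\delta^2$ and $Y=P/\delta$, flight without thrust obeys
\begin{equation}\label{eq:free}
x'=X(x,\theta,s),\qquad \theta'=x_1+Y(x,\theta,s).
\end{equation}
Fix $R$, independent of $\delta$, such that the tube $\{\cV\le1\}$ lies in $|x|\le R/2$. On $|x|\le R$ the following hold uniformly in $\delta$. The function $\cV$ has bounded derivatives and $c|x|^2\le\cV\le C|x|^2$. The field $(X,Y)$ is divergence-free, has $C^9$ norm at most $C\epsilon$, and satisfies $\langle X_1\rangle=0$. Finally, $\bar\sigma=\nabla\cV\cdot\langle X\rangle=\sigma/\delta^3$ vanishes at $x=0$, so Eq.~\ref{eq:class} gives, in the tube,
\begin{equation}\label{eq:secular}
\left|\int_{s_1}^{s_2}\bar\sigma(x,s)\,ds\right|+\left|\int_{s_1}^{s_2}\nabla\bar\sigma(x,s)\,ds\right|\le C\big(\epsilon+\varsigma(s_2-s_1)\big).
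\end{equation}
These properties are invariant under time shifts, so we may take the end of a transfer as $s=0$.

We can now state the timing law. Define $G(x,\theta,s)$ by
\begin{equation}\label{eq:G}
\partial_\theta G=\nabla\cV\cdot X-\bar\sigma,\qquad \langle G\rangle=0 .
\end{equation}
The \emph{virtual particle} with gain $\Lambda$ obeys
\begin{equation}\label{eq:virtual}
x'=X,\qquad \theta'=x_1+Y+\Lambda G .
\end{equation}
Its initial state is random, with density proportional to $e^{-\Lambda\cV(x)}$ on $\{\cV<1/4\}$ and uniform in $\theta$. It is stopped at the first time $s_*$ at which $\cV=1/2$. With $L=\log(1/\epsilon)$, we use two gains: $\Lambda=0$, which is free flight, and $\Lambda=16L$. In both cases put
\[
\Lambda_1=1+\Lambda,\qquad \gamma=\Lambda_1\epsilon,\qquad T=\frac1{\Lambda_1(\varsigma+\epsilon^2)} .
\]
In the remaining propositions $\epsilon\le\epsilon_0$ and $\vec d\in\cD(D,S)$ is fixed.

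\begin{proposition}\label{pr:density}
Along every trajectory of the virtual particle, for $s\le s_*$,
\begin{equation}\label{eq:drift}
\left|\int_0^s\bar\sigma\right|\le C\big(\epsilon+(\varsigma+\epsilon^2)s\big).
\end{equation}
At each time $s\le T$, the distribution of the particle on the event $s<s_*$ has density at most $C\Lambda_1^{5/2}e^{-\Lambda\cV}$. On this event, $x_1(s)$ has density at most $C\Lambda_1^{1/2}$.
\end{proposition}

\begin{proof}
Split $[0,s]$ into at most $1+s\varsigma/\epsilon$ pieces $[s_1,s_2]$ with $\varsigma(s_2-s_1)\le\epsilon$. On one piece, let $\Sigma(x,\cdot)$ be the time integral of $\bar\sigma(x,\cdot)$ from $s_1$. By Eq.~\ref{eq:secular}, $\Sigma$ and $\nabla\Sigma$ are $O(\epsilon)$. Along the trajectory,
\[
\int_{s_1}^{s_2}\bar\sigma=\Sigma(x(s_2),s_2)-\int_{s_1}^{s_2}\nabla\Sigma\cdot x'=O\big(\epsilon+\epsilon^2(s_2-s_1)\big).
\]
Summing gives Eq.~\ref{eq:drift}.

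By Eq.~\ref{eq:G}, the divergence of Eqs.~\ref{eq:virtual} along a trajectory is $\Lambda(\cV'-\bar\sigma)$. By Liouville's formula, the density at the point reached at time $s$ is
\[
N^{-1}e^{-\Lambda\cV(x(s))}\exp\left(\Lambda\int_0^s\bar\sigma\right),
\]
where $N\ge c\Lambda_1^{-5/2}$ normalizes the initial density. The last factor is bounded for $s\le T$, by Eq.~\ref{eq:drift}. Integrating over $x_2,\dots,x_5$ and $\theta$, with $\cV\ge c|x|^2$, gives the bound for $x_1$.
\end{proof}

The orbital frequency $x_1$ therefore stays spread out, whatever the disturbance does. A bounded signal cannot resonate strongly with all these frequencies at once. To quantify this we use the Carleson--Hunt theorem~\cite{carleson1966,hunt1968}, in its form on the line~\cite[Ch.~6]{grafakos2014}: for $g\in L^2(\mathbb R)$,
\begin{equation}\label{eq:carleson}
g^*(\xi)=\sup_{s_1<s_2}\left|\int_{s_1}^{s_2}g(s)e^{i\xi s}\,ds\right|\qquad\text{satisfies}\qquad \|g^*\|_{L^2}\le C\|g\|_{L^2}.
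\end{equation}

\begin{proposition}\label{pr:osc}
Let $H(x,\theta,s)$ be a non-random vector function with $\langle H\rangle=0$ and $C^8$ norm in $(x,\theta)$ at most $C\gamma$. Let $J=[s_0,s_0+\tau]\subset[0,T]$ with $\tau\le1/\gamma$. Along the virtual particle, define
\[
M_J=\sup\left\{\left|\int_{s_0}^sH\right| :\ s\in J,\ s\le s_*,\ |x_1-x_1(s_0)|\le1/\tau\text{ on }[s_0,s]\right\},
\]
with $M_J=0$ if $s_*\le s_0$. Then $\E M_J^2\le C\Lambda_1^{1/2}\gamma^2\tau$.
\end{proposition}

\begin{proof}
Multiply $H$ by a cutoff in $x$ that equals one for $|x|\le R/2$ and is supported in $|x|<R$. Expand the result as
\[
\sum_{p\in\mathbb Z^5,\ k\ne0}g_{pk}(s)\,e^{i(\pi p\cdot x/R+k\theta)},\qquad |g_{pk}|\le C\gamma(|p|+|k|)^{-8},
\]
and set $g_{pk}=0$ outside $J$. For the times allowed in $M_J$, write the phase of a term as $kx_1(s_0)s+\psi(s)$. By Eqs.~\ref{eq:virtual}, $|\psi'|\le C(|p|+|k|)(\gamma+1/\tau)$. Hence $e^{i\psi}$ has total variation at most $C(|p|+|k|)$, and integration by parts gives
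\[
M_J\le C\sum_{p,k}(|p|+|k|)\,g_{pk}^*\big(kx_1(s_0)\big).
\]
By Proposition~\ref{pr:density}, Eq.~\ref{eq:carleson} and $|k|\ge1$,
\[
\E\Big[g_{pk}^*\big(kx_1(s_0)\big)^2;\ s_0<s_*\Big]\le C\Lambda_1^{1/2}\gamma^2\tau\,(|p|+|k|)^{-16}.
\]
Minkowski's inequality finishes the proof, since $(|p|+|k|)^{-7}$ is summable over $\mathbb Z^6\setminus\{0\}$.
\end{proof}

With $\Lambda=0$, these estimates already beat the bound of Theorem~\ref{th:linear}.

\begin{theorem}\label{th:blind}
Let $D\le\epsilon_0\delta^2$. Consider the law that repeats two steps: transfer to an independent, uniformly distributed state in $\{V<\delta^2/4\}$, and then coast until $V=\delta^2/2$. This law is blind and admissible for $\cD(D,S)$, and $|\vec u|\le CD$. For every $\vec d\in\cD(D,S)$, almost surely,
\[
\cF\le C\big(S+D^{4/3}\delta^{-2/3}\big).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:transfer}, only the fuel bound needs proof. A coast starts at a time determined by the earlier draws. Conditionally on them, it is a virtual particle with $\Lambda=0$. We apply Proposition~\ref{pr:osc} to $H=(X_1,\ \nabla\cV\cdot X-\bar\sigma)$.

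A \emph{dyadic interval} will mean $[k2^i,(k+1)2^i]$ with integers $k,i\ge0$. Let $\tau_0$ be the largest power of two not exceeding $\epsilon^{-2/3}$. Let $T_1\le T$ be the largest multiple of $\tau_0$ not exceeding $c_1/(\varsigma+\epsilon^{4/3})$, where $c_1$ is a small constant. Since $\varsigma\le\epsilon\le\epsilon_0$, $T_1$ is at least half of that number.

Call a dyadic $J\subset[0,T_1]$ with $|J|\le\tau_0$ \emph{bad} if $M_J\ge1/|J|$. By Chebyshev's inequality this has probability at most $C\epsilon^2|J|^3$. Unit intervals are never bad. The first component of $\int H$ is the change of $x_1$. So if $J$ is not bad, the restriction on $x_1$ in $M_J$ is never active, and all integrals of $H$ from the left end of $J$, up to its right end or to $s_*$, are smaller than $1/|J|$.

Cut $[0,T_1]$ into intervals of length $\tau_0$, and bisect bad intervals until none is left. Each bad $J$ has two halves, which contribute at most $4/|J|$ in total. Therefore
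\[
\E\sup_{s\le\min(T_1,s_*)}\left|\int_0^sH\right|\le\frac{T_1}{\tau_0^2}+\sum_{\tau=2^i\le\tau_0}\frac{T_1}{\tau}\cdot C\epsilon^2\tau^3\cdot\frac4\tau\le C\epsilon^{4/3}T_1 .
\]
Together with Eq.~\ref{eq:drift}, this bounds the expected largest change of $\cV$ by $C(\epsilon+c_1)\le1/8$. Stopping requires a change of at least $1/4$. Hence each coast lasts at least $T_1$ with conditional probability at least $1/2$.

By the strong law for bounded martingale differences, the number of transfers up to scaled time $s$ is almost surely at most $(2+o(1))s/T_1$. Each costs at most $C\delta$, and $s=\delta t$. Thus $\cF\le C\delta^2(\varsigma+\epsilon^{4/3})$, as claimed.
\end{proof}

To reach the exponent two we take $\Lambda=16L$. The virtual particle then stays in the tube until $T$ with high probability, but it is not a physical trajectory. We follow it with a \emph{reference particle} $(x+\eta,\theta+\phi)$, which obeys the free-flight Eqs.~\ref{eq:free} except for occasional jumps of $\eta$.

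At $s_0=0$ let $\eta=0$ and $\phi=0$. After the time $s_j$, monitor
\[
q_j(s)=\max\Big\{\max_{[s_j,s]}|\phi|,\ \max_{[s_j,s]}|\eta|^{1/2},\ \max_{[s_j,s]}|x_1-x_1(s_j)|,\ \gamma\sqrt{s-s_j}\Big\}.
\]
The next jump occurs at the first time $s_{j+1}$ at which $(s-s_j)q_j(s)=1/2$. It leaves $\phi$ unchanged and returns $\eta$ to the surface
\begin{equation}\label{eq:surface}
\eta+\phi|\phi|\,e_1=0 .
\end{equation}
On this surface, a phase error is corrected by a frequency offset that is quadratic in the error.

\begin{proposition}\label{pr:shadow}
Up to time $\min(T,s_*)$, we have $|\eta|\le C\gamma$ and the jumps are at least one unit of $s$ apart. The expected sum of their sizes is at most $CL^{9/2}\epsilon^2T$.
\end{proposition}

\begin{proof}
Let $A=\partial_\theta X$ and $B=-\Lambda G$, evaluated on the virtual particle. The function $H=(X_1,A,B)$ satisfies the hypotheses of Proposition~\ref{pr:osc}. Between jumps, Taylor's formula gives
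\begin{equation}\label{eq:error}
\eta'=A\phi+O\big(\epsilon(|\eta|+\phi^2)\big),\qquad \phi'=\eta_1+B+O\big(\epsilon(|\eta|+|\phi|)\big).
\end{equation}
Put $m_j=|\phi(s_j)|$. For a completed interval put $\tau_j=s_{j+1}-s_j$ and $\lambda_j=1/(2\tau_j)$, which is the value of $q_j$ just before the jump. Then $m_j,m_{j+1}\le\lambda_j$, the jump has size at most $2\lambda_j^2$, and $\tau_j\le\gamma^{-2/3}$. Define also
\[
I([s_1,s_2])=\int_{s_1}^{s_2}A(s)\left(\int_{s_1}^sB\right)ds,\qquad
\omega_j=\max_{s_j\le s\le s_{j+1}}\max\left\{\gamma\sqrt{\tau_j},\ \left|\int_{s_j}^sH\right|,\ |I([s_j,s])|^{1/2}\right\}.
\]

\emph{Step 1: the errors are small.} We show by induction that $m_j\le K\sqrt\gamma$, for a constant $K$ fixed in Step~2. Assume this for $j$. We have $|\eta'|\le C\gamma(|\eta|+|\phi|)$ and $|\phi'|\le|\eta|+C\gamma$. So $w=|\eta|/\gamma+|\phi|/\sqrt\gamma$ satisfies $w'\le C\sqrt\gamma\,(1+w)$. It follows that $q_j\le C_K\sqrt\gamma$ while $s-s_j\le\gamma^{-1/2}$. At later times before the jump, $q_j\le1/(2(s-s_j))\le\sqrt\gamma$. For small $\epsilon_0$, the reference therefore stays in $|x+\eta|\le R$, with $|\eta|\le C_K^2\gamma$. On a completed interval, $\tau_j\ge1$ and $\epsilon\le\omega_j\le C\gamma\tau_j$.

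\emph{Step 2: one interval.} We claim that, for a small constant $\beta$,
\begin{equation}\label{eq:step}
\lambda_j^2+3m_{j+1}^2\le3m_j^2+4\omega_j^2/\beta^2 .
\end{equation}
Suppose first that $\omega_j\le\beta\lambda_j$, so that also $\epsilon\le\beta\lambda_j$. Write $\phi(s)=\phi(s_j)+\int_{s_j}^sB+\varrho(s)$. By Eqs.~\ref{eq:error}, $|\varrho'|\le C\lambda_j^2$, so $\varrho$ has total variation at most $C\lambda_j$. Integrating $A\varrho$ by parts, we get
\[
\int_{s_j}^sA\phi=\phi(s_j)\int_{s_j}^sA+I([s_j,s])+\int_{s_j}^sA\varrho=O(\beta\lambda_j^2).
\]
Integrating Eqs.~\ref{eq:error} in turn, starting from Eq.~\ref{eq:surface}, then gives
\[
\eta(s)=\eta(s_j)+O(\beta\lambda_j^2),\qquad \phi(s)=\phi(s_j)\big(1-m_j(s-s_j)\big)+O(\beta\lambda_j).
\]
Here $m_j\tau_j\le1/2$ and $|\eta(s_j)|=m_j^2$. Each of the four terms in $q_j$ is thus at most $m_j+C\sqrt\beta\,\lambda_j$, and
\[
\lambda_j\le m_j+C\sqrt\beta\,\lambda_j,\qquad m_{j+1}\le m_j\left(1-\frac{m_j}{2\lambda_j}\right)+C\beta\lambda_j\le\frac{\lambda_j}2+C\beta\lambda_j .
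\]
These constants do not depend on $K$. Fix $\beta$ so that $m_j\ge0.9\lambda_j$ and $m_{j+1}\le0.6\lambda_j$. Then Eq.~\ref{eq:step} holds and $m_{j+1}\le m_j$.

Suppose instead that $\omega_j>\beta\lambda_j$. Then Eq.~\ref{eq:step} follows from $m_{j+1}\le\lambda_j$. Moreover $\beta\lambda_j\le C\gamma/(2\lambda_j)$, so $m_{j+1}\le\lambda_j\le K\sqrt\gamma$ with $K^2=C/(2\beta)$. This closes the induction. Since $m_0=0$, summing Eq.~\ref{eq:step} over the completed intervals gives $\sum\lambda_j^2\le C\sum\omega_j^2$.

\emph{Step 3: the expected sum.} On a dyadic $J\subset[s_j,s_{j+1}]$, the oscillation of $x_1$ is at most $2\lambda_j\le1/|J|$. Hence $|\int_JH|\le M_J$. For consecutive intervals $J_1$ and $J_2$,
\begin{equation}\label{eq:chen}
I(J_1\cup J_2)=I(J_1)+I(J_2)+\int_{J_1}B\int_{J_2}A .
\end{equation}
Bisecting $J$ down to unit length gives $|I(J)|\le C\gamma^2|J|+\sum_{J'\subset J}M_{J'}^2$, where $J'$ is dyadic. Every $[s_j,s]\subset[s_j,s_{j+1}]$ is a non-overlapping union of at most $CL$ dyadic intervals and at most two pieces shorter than one. Equation~\ref{eq:chen} and the Cauchy--Schwarz inequality therefore give
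\[
\omega_j^2\le CL\Big(\gamma^2\tau_j+\sum_{J\subset[s_j,s_{j+1}]}M_J^2\Big).
\]
Each dyadic $J$ occurs for at most one $j$. We may thus bound the total by the sum over all dyadic $J\subset[0,T]$ with $|J|\le\gamma^{-2/3}$, which is a non-random family. It has at most $CL$ lengths. By Proposition~\ref{pr:osc}, each length contributes at most $CL^{1/2}\gamma^2T$ in expectation. Hence $\E\sum\lambda_j^2\le CL^{5/2}\gamma^2T\le CL^{9/2}\epsilon^2T$.
\end{proof}

Let $(\vec r^{\,\circ},\vec v^{\,\circ})$ be the position and velocity of the reference particle. The complete law repeats the following cycle.
\begin{enumerate}
\item Draw an independent initial state for the virtual particle with $\Lambda=16L$, and reach it by Proposition~\ref{pr:transfer}.
\item Until the scaled time $\min(T,s_*)$, propagate the virtual and reference particles and apply
\begin{equation}\label{eq:control}
\vec u=\vec f(\vec r^{\,\circ})-\vec f(\vec r)-2(\vec v-\vec v^{\,\circ})-(\vec r-\vec r^{\,\circ}).
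\end{equation}
\item If $s_*<T$, apply $\vec u=-\vec d$ until $T$.
\end{enumerate}

\begin{theorem}\label{th:main}
Let $D\le\epsilon_0\delta^2$ and $L=\log(\delta^2/D)$. The law above is admissible for $\cD(D,S)$, and $|\vec u|\le CLD/\delta$. For every $\vec d\in\cD(D,S)$, almost surely,
\[
\cF\le C\left(LS+L^{9/2}\,\frac{D^2}{\delta^2}\right).
\]
On the class $\cU(D,S)$ the law is blind.
\end{theorem}

\begin{proof}
Both auxiliary particles are computed from the field up to the present time, so the law is causal. A uniform field is determined by its value at the spacecraft, so in that case the law is blind.

In the second stage, $\vec y=\vec r-\vec r^{\,\circ}$ satisfies, between jumps,
\[
\ddot{\vec y}+2\dot{\vec y}+\vec y=\vec d(\vec r,t)-\vec d(\vec r^{\,\circ},t)=O(D|\vec y|).
\]
For small $D$, a fixed norm of $(\vec r-\vec r^{\,\circ},\vec v-\vec v^{\,\circ})$ therefore decays at least as fast as $e^{-t/2}$. It starts at zero, and a jump of $\eta$ raises it by at most $C\delta$ times the size of that jump. By Proposition~\ref{pr:shadow} it stays below $C\delta\gamma$. Thus $|\vec u|\le C\delta\gamma\le CLD/\delta$, and the spacecraft has $\cV\le1/2+C\gamma\le3/4$. The third stage keeps $\cV$ constant. The next transfer is therefore possible and the law is admissible.

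Integrating the exponential decay, the fuel of the second stage is at most $C\delta$ times the sum of the jumps. Its expectation is at most $C\delta L^{9/2}\epsilon^2T$.

If $s_*<T$, the virtual particle has $\cV\ge1/4$ at the last integer time before $s_*$, because $\cV'=O(\epsilon)$. By Proposition~\ref{pr:density}, the probability of this is at most
\[
C(T+1)\Lambda_1^{5/2}e^{-\Lambda/4}\le C\epsilon^{-2}L^{5/2}\epsilon^4\le\epsilon .
\]
The third stage costs at most $DT/\delta=\delta\epsilon T$, so its expected cost is at most $\delta\epsilon^2T$.

Each cycle has the same non-random duration, which is at least $T/\delta$ in the time $t$. The transfer costs at most $C\delta$. The costs of the other two stages are uniformly bounded, and independent between cycles. By the strong law of large numbers, almost surely
\[
\cF\le C\delta^2\big(1/T+L^{9/2}\epsilon^2\big)\le C\delta^2\big(L\varsigma+L^{9/2}\epsilon^2\big).\qedhere
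\]
\end{proof}

\begin{remark}
In Theorems~\ref{th:blind} and~\ref{th:main}, confinement to the tube and the thrust bound use only $\|\vec d\|\le D$, and hold for every draw. If $S$ is underestimated, or if the disturbance reacts to the spacecraft, only the fuel guarantee is lost.
\end{remark}

It remains to show that no law improves on Theorem~\ref{th:main} by more than the logarithms.

\begin{theorem}\label{th:lower}
For every law admissible for $\cU(D,S)$, there is a $\vec d\in\cU(D,S)$ such that, almost surely,
\[
\cF\ge c\min\{D,\ S+D^2/\delta^2\}.
\]
\end{theorem}

\begin{proof}
It suffices to force $cS$ and $c\min\{D,D^2/\delta^2\}$ separately.

For the first, take $\vec d=S\hat p$, with $\hat p$ a fixed unit vector in the desired plane. The eccentricity vector obeys
\[
\dot{\vec e}=\vec d\times\vec h+\vec r\,(\vec v\cdot\vec d)-\vec d\,(\vec r\cdot\vec v)+O(|\vec u|).
\]
On the desired orbit, whose angular momentum is $\vec h_d$, we have $\langle\vec r\cdot\vec v\rangle=0$ and, integrating by parts, $\langle\vec r\,(\vec v\cdot\vec d)\rangle=\frac12\vec d\times\vec h_d$. The first three terms thus have mean $\frac32\vec d\times\vec h_d$. During a period in which fuel $\Delta$ is spent, the state stays within $C(\delta+S+\Delta)$ of a motion on the desired orbit. So the component of $\vec e$ along $\hat p\times\vec h_d$ gains at least $cS-C\Delta$. Since $\vec e$ is bounded, $\cF\ge cS$.

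For the second, suppose first that $\epsilon\le\epsilon_0$. Fix a small constant $c_2$, and use slots whose length $t_0\in[c_2/\delta,2c_2/\delta]$ is a multiple of $2\pi$. This is possible for small $\delta_0$. On slot $k$ use Eq.~\ref{eq:attack} with a uniform random sign $\zeta_k$ and a uniform random phase $\alpha_k$, all independent of each other and of the seed.

Let $\Delta_k$ be the fuel spent in the slot, and $\vec v_K$ the velocity of the unperturbed motion from the state at its start. By Eqs.~\ref{eq:elements}, $z$ changes by at most $C(Dt_0+\Delta_k)$ in the slot, and so $|\vec v-\vec v_K|\le Ct_0(Dt_0+\Delta_k)$. The scaled energy $\cE=(E+\frac12)/\delta$ is bounded in the tube. Integrating $\dot E=\vec v\cdot(\vec d+\vec u)$ over the slot gives
\[
\cE_{k+1}-\cE_k=\epsilon\,\zeta_k\Gamma_k+O(\epsilon^2+\Delta_k/\delta),\qquad \Gamma_k=b\delta\int\vec v_K(t)\cdot\vec v_d(t+\alpha_k)\,dt .
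\]
Condition on the seed and the earlier slots. Then $\Gamma_k$ is bounded and independent of $\zeta_k$. If $\alpha_k$ is within $c_2$ of the longitude at the start of the slot, the two velocities in $\Gamma_k$ differ by $O(c_2+\delta)$ throughout, and $\Gamma_k\ge c$. The conditional mean of $\Gamma_k^2$ is therefore at least a positive constant.

Let $\Phi_k=e^{K\cE_k}$, with $K>0$ a constant. Since $e^{-y}\ge1-y$,
\[
\Phi_{k+1}-\Phi_k\ge\Xi_k-C_K\Delta_k/\delta,\qquad \Xi_k=\Phi_k\left(e^{K\epsilon\zeta_k\Gamma_k-CK\epsilon^2}-1\right).
\]
The exponential has conditional mean at least $(1-CK\epsilon^2)(1+cK^2\epsilon^2)$. Choose $K$ large and then $\epsilon_0$ small. The variables $\Xi_k$ are then bounded, with conditional mean at least $c\epsilon^2$. Since $\Phi_k$ is bounded, the strong law for martingale differences shows that the long-run mean of $\Delta_k$ is almost surely at least $c\delta\epsilon^2$. Hence $\cF\ge c\delta^2\epsilon^2=cD^2/\delta^2$. By Fubini's theorem, some fixed sequence $(\zeta_k,\alpha_k)$ gives this bound for almost every seed.

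If $\epsilon>\epsilon_0$, the law also respects the larger tube with tolerance $\sqrt{D/\epsilon_0}\le\delta_0$. The preceding case, applied to that tube, gives $\cF\ge cD$.
\end{proof}

\begin{corollary}\label{co:minimax}
Let $\cF^*$ be the infimum, over laws admissible for $\cD(D,S)$, of the supremum of $\E\cF$ over that class. With $m=\min\{D,S+D^2/\delta^2\}$,
\[
c\,m\le\cF^*\le C\,m\,\log^{9/2}\left(2+\delta^2/D\right).
\]
The same bounds hold for blind laws on $\cU(D,S)$. For deterministic laws, on either class, the value lies between $cD$ and $D$.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{th:lower} and~\ref{th:linear}. For $D\le\epsilon_0\delta^2$ we have $S+D^2/\delta^2\le2m$, and the upper bound is Theorem~\ref{th:main}. Otherwise $D\le Cm$. In that case, and for deterministic laws, use $\vec u=-\vec d$.
\end{proof}

\section{Illustrative Examples}

The two examples below are modelled on scenarios of Negri and Prado~\cite{negri2020}. They are analytical, and show how the parameter $S$ is obtained.

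\subsection{Orbit About an Accelerated Point}

Let the attracting point move along an unknown trajectory $\vec r_c(t)$. In a non-rotating frame centered on it, $\vec d=-\ddot{\vec r}_c$. Suppose that $|\ddot{\vec r}_c|\le D$ and that $\dot{\vec r}_c$ stays within $D/2$ of a constant vector. Then $\vec d\in\cU(D,0)$. A straight motion with small sinusoidal oscillations is one instance, but no periodicity is needed.

Hold $\delta$ fixed and let $D\to0$. By Theorem~\ref{th:linear}, every deterministic law spends at least $cD$ against some such trajectory, and so does tracking. The law of Theorem~\ref{th:main} almost surely spends $O(D^2\log^{9/2}(1/D))$ against each of them. Here $X$, $Y$ and $G$ are fixed functions of $(z,\ell)$ applied linearly to the measured vector $\vec d(t)$. The controller therefore integrates twelve differential equations and monitors one trigger.

\subsection{Orbit About a Body with a Wandering Spin Rate}

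Let the disturbance be the second-degree gravity field of a body that turns about a fixed axis through an angle $\varphi(t)$. Assume only that $\dot\varphi\ge\Omega_0>0$ and $|\ddot\varphi|\le\nu\le1$. The spin may then sweep through orbital resonances any number of times. Let the desired orbit be circular and equatorial, and take $V=(a-1)^2+e^2+\sin^2i$, where $i$ is the inclination.

The mean of the field over $\varphi$ is a $J_2$ term. Its orbit average conserves $a$, $e$ and $i$, so it contributes nothing to $\sigma$. The remainder is $\partial_\varphi\vec Q(\vec r,\varphi)$, with $\vec Q$ periodic in $\varphi$, and
\[
\int_{t_1}^{t_2}\partial_\varphi\vec Q\,dt=\left[\frac{\vec Q}{\dot\varphi}\right]_{t_1}^{t_2}+\int_{t_1}^{t_2}\vec Q\,\frac{\ddot\varphi}{\dot\varphi^2}\,dt .
\]
Hence the disturbance lies in $\cD(D,\nu D)$, where $D$ is $\sup\|\vec d\|$ times a constant that depends on $\Omega_0$. Suppose that $\delta\le\delta_0$ and $D\le\epsilon_0\delta^2$. With the harmonics and the spin unknown, Theorem~\ref{th:blind} gives $\cF\le C(\nu D+D^{4/3}\delta^{-2/3})$. If the harmonics are known and the present attitude is observed, Theorem~\ref{th:main} gives $\cF\le C(L\nu D+L^{9/2}D^2/\delta^2)$, without any forecast of the spin.

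\section{Conclusions}

We have determined, up to logarithms, the worst-case fuel rate for keeping a Keplerian ellipse within a small tolerance. The result covers small, smooth gradient disturbances that do not react to the spacecraft and whose past is known. The rate is given by Eq.~\ref{eq:law}: the secular part is paid for at first order, and at fixed tolerance the rest is paid for at almost second order, including its resonances. Neither tracking nor deterministic path-following can achieve this saving.

The results are asymptotic. The constants have not been estimated, navigation errors are not modelled, and a steady force that moves the orbit out of the tube still counts in $S$. Two questions remain open. We do not know whether any logarithmic factor is necessary. For blind laws and non-uniform fields with $S=0$, we have shown only that the optimal exponent of $D$ lies between $4/3$ and $2$.

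\end{document}
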